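# A leave-one-out proof of the oracle bounds for Gaussian Graphical Model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Graphical Model can be chosen from a family of candidates by minimising the Cross Entropy on a validation set. Lartigue et al. [1] bounded the regret of this rule, in expectation and in probability. Their spectral bound rests on the covariance concentration theorem of Koltchinskii and Lounici, which is proved by generic chaining. In this article, we prove all of their bounds from linear algebra and moments of order at most four. We first observe that only the smallest eigenvalue of the whitened validation covariance matters. We then control this eigenvalue with one trace identity and a leave-one-out comparison. The proof applies to every family of graphs, in every dimension and for every sample size. It also makes the constant of the spectral bound explicit and removes one of its two terms.

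## 1 Introduction

Gaussian Graphical Models (GGM) encode the conditional independences of a random vector in the zeros of its inverse covariance matrix. Estimating these zeros is the Covariance Selection problem of [2]. It can be approached locally, with one regression per vertex [3], or globally, with a penalised likelihood [4]. Both approaches produce several candidate graphs, and one of them must then be chosen.

The authors of [1] fit a regularised Maximum Likelihood Estimator (MLE) to each candidate and keep the one with the best validation score. Their main theoretical result compares this choice with that of an oracle who knows the true covariance. It consists of an entrywise bound in expectation, a spectral bound in expectation, and two bounds in probability.

These bounds are of unequal difficulty. Once the trace of the estimators is controlled, three of them follow from the Cauchy–Schwarz inequality. The spectral bound is deduced from Theorem 4 of [5], whose proof uses generic chaining and the majorising measure theorem. We know of no later proof of the bounds of [1]. Lighter random matrix results could replace [5], but each brings its own machinery, as we recall in Section 2.2.

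In this paper, we replace that step by a short computation, Lemma 2. It requires no net, exponential moment, Gaussian comparison or induction. We also obtain the trace bound by the usual rescaling argument, where [1] invokes Dempster's characterisation of the MLE. The basic hold-out inequality and the Cauchy–Schwarz steps are those of [1], and we prove them again in condensed form.

Section 2 sets up the problem and discusses earlier arguments. Section 3 states the bounds, and Section 4 concludes. The complete proof is in Section 5.

## 2 Covariance Selection with a validation set

### 2.1 Gaussian models and Cross Entropy

The observations follow $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. For symmetric matrices, we write $\langle A,B\rangle:=\operatorname{tr}(AB)$ and $\|A\|_F:=\langle A,A\rangle^{1/2}$. The notation $A\succeq B$ (resp. $A\succ B$) means that $A-B$ is positive semi-definite (resp. definite), and $A-t$ stands for $A-tI_p$. We use three elementary facts:

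- if $A,B\succeq0$, then $\langle A,B\rangle\ge0$;
- if $A\succeq0$, then $\|A\|_F\le\operatorname{tr}A$;
- if $A\succeq B\succ0$, then $A^{-1}\preceq B^{-1}$.

We parametrise a Gaussian model by its inverse covariance $K\succ0$. Up to an additive constant, its Cross Entropy against a true or empirical covariance $C$ is

$$H(C,K):=\tfrac12\big(\langle C,K\rangle-\ln\det K\big).\tag{1}$$

### 2.2 State of the art on the spectral step

Let $W$ be the empirical covariance of $n$ standard Gaussian vectors. The spectral bound needs only the well-known estimate $\mathbb E\,\lambda_{\min}(W)\ge1-c\sqrt{p/n}$. Table 1 lists the main existing routes to estimates of this kind.

**Table 1.** Ingredients of the available arguments.

| Method | Ingredients |
|---|---|
| Chaining [5], used in [1] | Chaining for quadratic processes, majorising measures |
| Comparison [6] | Gordon's min–max inequality |
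| Discretisation [7] | Covering number of the sphere, approximation lemma, Bernstein's inequality, union bound |
| Variational [8], [9] | Exponential moments, entropy duality, smoothing distributions |
| Bidiagonalisation [10] | Successive random rotations, Gershgorin's theorem, extremes of $\chi$ variables |
| Barrier [11]–[14] | Explicit feasible shift for a rank one update, estimate of its mean, iteration over the sample |
| This paper | One trace identity, the rank one inverse formula, two moments of a quadratic form |

The closest work is the barrier method. It originates in [11] and was adapted to random samples by Srivastava and Vershynin [12]. Given $\varphi>0$, they define the *soft edge* of a matrix $A$ as the point $\ell<\lambda_{\min}(A)$ where $\operatorname{tr}(A-\ell)^{-1}=\varphi$. They add the observations one at a time and estimate how far this point moves. This estimate is a nonlinear inverse problem, and it occupies most of their proof [12, Lemmas 2.2–2.5 and Theorem 2.1]. Yaskov [13] refined it to reach the rate $\sqrt{p/n}$ under a fourth moment assumption. The recent sharp tail bounds of [14] also build their barriers sequentially.

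### 2.3 The graph constrained estimator

Let $S_{expl}\succeq0$ be the empirical covariance of an *exploration* set, and fix $\lambda>0$. For an undirected graph $\mathcal G$ on $\{1,\dots,p\}$ without loops, let $\mathcal K_{\mathcal G}$ be the cone of matrices $K\succ0$ whose off-diagonal entries vanish outside the edges of $\mathcal G$. The estimator studied in [1] is

$$\widehat K_{\mathcal G}:=\underset{K\in\mathcal K_{\mathcal G}}{\operatorname{argmin}}\;H(S_{expl}+\lambda I_p,K).\tag{2}$$

The objective is strictly convex. It is also at least $\frac12\sum_j(\lambda k_j-\ln k_j)$, where the $k_j$ are the eigenvalues of $K$, so its sublevel sets are compact. Hence the minimiser exists and is unique.

### 2.4 The leave-one-out argument

We borrow from [12] the soft edge and the moment computation of its Lemma 2.5(i), but we never estimate the motion of the edge. For $A=\sum_iZ_iZ_i^T$, we start instead from

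$$\sum_{i=1}^nZ_i^T(A-\ell)^{-1}Z_i=p+\ell\operatorname{tr}(A-\ell)^{-1}.$$

Combining this identity with the Sherman–Morrison formula is classical at a deterministic point $\ell$. It is done at complex points in proofs of the Marchenko–Pastur law [15], and at $\ell=0$ in the study of leverage scores [16].

We apply it at a random point: the largest of the $n$ soft edges obtained by deleting one observation. The $i$-th term on the left can only decrease when this point is replaced by the $i$-th of these edges, which is independent of $Z_i$. Monotonicity alone thus deals with the dependence, and no error term appears. To our knowledge, this step is new.

## 3 Oracle bounds for the selected graph

In this Section, we state the guarantees of [1, Section 3], with the spectral one in a stronger form.

### 3.1 Framework

Let $X_1,\dots,X_n$ be an i.i.d. *validation* sample from $\mathcal N(0,\Sigma)$. Its size $n\ge1$ is called $n_{val}$ in [1]. Set

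$$S_{val}:=\frac1n\sum_{i=1}^nX_iX_i^T,\qquad\Delta:=\Sigma-S_{val},\qquad W:=\Sigma^{-1/2}S_{val}\Sigma^{-1/2}.$$

Let $\mathcal M$ be any non-empty family of graphs, possibly random. The pair $(S_{expl},\mathcal M)$ is assumed independent of the validation sample. The selected matrix and the oracle matrix are

$$\widehat K_{CV}\in\underset{\widehat K_{\mathcal G}:\ \mathcal G\in\mathcal M}{\operatorname{argmin}}H(S_{val},\widehat K_{\mathcal G}),\qquad\widehat K_*\in\underset{\widehat K_{\mathcal G}:\ \mathcal G\in\mathcal M}{\operatorname{argmin}}H(\Sigma,\widehat K_{\mathcal G}).$$

The regret and the expected regret are

$$r:=H(\Sigma,\widehat K_{CV})-H(\Sigma,\widehat K_*),\qquad e:=\mathbb E[r].$$

Ties for the oracle do not affect $r$, so we break them with a fixed ordering of the graphs.

Let $E_{\max}$ be the union of the edge sets of the graphs in $\mathcal M$, and let $d_{\max}:=|E_{\max}|$. The projection $\Pi_{\max}$ keeps the $p+2d_{\max}$ entries of a matrix that lie on the diagonal or on $E_{\max}$, and sets the others to zero. Finally, $\Sigma_\infty:=\max_{i,j}|\Sigma_{ij}|$.

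**Remark.** The independence assumption is the one used in the proofs of [1]. To apply the bounds in expectation to the Composite algorithm of that paper, its initial graph must also be computed without the validation set. The bounds in probability do not need this assumption.

### 3.2 Basic control

The definitions of the two selected matrices give

$$0\le r\le\tfrac12\langle\Delta,\widehat K_{CV}-\widehat K_*\rangle.\tag{3}$$

The oracle term is centred, so that

$$0\le e\le\tfrac12\,\mathbb E\langle\Delta,\widehat K_{CV}\rangle.\tag{4}$$

### 3.3 Control in expectation

The first bound reflects the sparsity of the family.

**Proposition (entrywise bound).** *In the framework of Section 3.1,*

$$0\le e\le\frac{\Sigma_\infty}{\lambda\sqrt2}\,\frac{\big(p+2\,\mathbb E[d_{\max}]\big)^{1/2}\,p}{\sqrt n}.\tag{5}$$

*In particular, when $E_{\max}$ is fixed, the bound holds with $d_{\max}$ in place of its expectation.*

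The second bound is uniform over all families.

**Proposition (spectral bound).** *In the framework of Section 3.1,*

$$0\le e\le\frac52\,\frac{\lambda_{\max}(\Sigma)}{\lambda}\,p\,\sqrt{\frac pn}.\tag{6}$$

The statement in [1] has an unspecified absolute constant in place of $5/2$, and $\max(\sqrt{p/n},\,p/n)$ in place of $\sqrt{p/n}$. It therefore follows from (6).

### 3.4 Control in probability

**Proposition.** *For every $\delta>0$,*

$$\mathbb P(r\le\delta)\ge\mathbb P\left(\|W-I_p\|_F\le\frac{\delta}{\max_{\mathcal G\in\mathcal M}\|\Sigma^{1/2}\widehat K_{\mathcal G}\Sigma^{1/2}\|_F}\right),\tag{7}$$

$$\mathbb P(r\le\delta)\ge\mathbb P\left(\|\Pi_{\max}(S_{val}-\Sigma)\|_F\le\frac{\delta}{\max_{\mathcal G\in\mathcal M}\|\widehat K_{\mathcal G}\|_F}\right).\tag{8}$$

*Both inequalities remain true conditionally on the exploration data, or on $S_{expl}$.*

## 4 Conclusion

The oracle bounds of [1] do not require a concentration theorem for sample covariances. The fitted inverse covariances are positive and have bounded trace. A validation set can therefore flatter them only in directions where it underestimates the variance, and a leave-one-out comparison limits this underestimation. The eigenvalue estimate itself is known up to its constant. Our contribution is its short proof, which makes the whole analysis elementary and self-contained.

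## 5 Proofs of the main results

### 5.1 Two preliminary results

**Lemma 1.** *For every graph $\mathcal G$, we have $\|\widehat K_{\mathcal G}\|_F\le\operatorname{tr}\widehat K_{\mathcal G}\le p/\lambda$.*

*Proof.* The matrix $t\widehat K_{\mathcal G}$ is feasible in (2) for every $t>0$. Hence the function $t\mapsto t\langle S_{expl}+\lambda I_p,\widehat K_{\mathcal G}\rangle-p\ln t$ is minimal at $t=1$. Its derivative vanishes there, which gives

$$p=\langle S_{expl}+\lambda I_p,\widehat K_{\mathcal G}\rangle\ge\lambda\operatorname{tr}\widehat K_{\mathcal G}.\qquad\blacksquare$$

**Lemma 2.** *For all $n,p\ge1$, we have $\mathbb E\,\lambda_{\min}(W)\ge1-2\sqrt{3p/n}$.*

*Proof.* The vectors $Z_i:=\Sigma^{-1/2}X_i$ are independent and standard Gaussian. Let $A:=nW=\sum_iZ_iZ_i^T$ and $A_i:=A-Z_iZ_i^T$, and fix $\varphi>0$.

On $(-\infty,\lambda_{\min}(A_i))$, the function $t\mapsto\operatorname{tr}(A_i-t)^{-1}$ increases continuously from $0$ to $\infty$. Let $\ell_i$ be the point where it equals $\varphi$, and set

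$$Y_i:=Z_i^T(A_i-\ell_i)^{-1}Z_i.$$

The matrix $(A_i-\ell_i)^{-1}$ is positive definite, has trace $\varphi$ and is independent of $Z_i$. Conditionally on it, $Y_i/\varphi$ is a convex combination of squares of standard normal variables. Hence, using the convexity of the square for the second moment,

$$\mathbb E[Y_i]=\varphi,\qquad\mathbb E[Y_i^2]\le3\varphi^2.\tag{9}$$

Let $\ell:=\max_i\ell_i$, attained at an index $j$. Since $A-\ell\succeq A_j-\ell_j\succ0$, we have $\ell<\lambda_{\min}(A)$, and the matrix $R:=(A-\ell)^{-1}$ satisfies $0<\operatorname{tr}R\le\varphi$. For every $i$, the inequality $\ell\ge\ell_i$ gives

$$Z_i^TRZ_i\ \ge\ Z_i^T(A-\ell_i)^{-1}Z_i\ =\ \frac{Y_i}{1+Y_i}\ \ge\ Y_i-Y_i^2.$$

The equality holds because $(A-\ell_i)(A_i-\ell_i)^{-1}Z_i=(1+Y_i)Z_i$. We sum over $i$ and use $\lambda_{\min}(A)\ge0$:

$$\sum_{i=1}^n(Y_i-Y_i^2)\ \le\ \operatorname{tr}(AR)\ =\ p+\ell\operatorname{tr}R\ \le\ p+\varphi\,\lambda_{\min}(A).$$

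Taking expectations with (9) and dividing by $n\varphi$, we obtain

$$\boxed{\ \mathbb E\,\lambda_{\min}(W)\ \ge\ 1-3\varphi-\frac{p}{n\varphi}.\ }$$

The choice $\varphi=\sqrt{p/(3n)}$ proves the lemma. $\blacksquare$

**Remark.** Normality enters only through (9). Suppose the $Z_i$ are independent, with $\mathbb E[Z_iZ_i^T]=I_p$ and $\mathbb E[(u^TZ_i)^4]\le\kappa$ for all unit vectors $u$. The same proof then gives $\mathbb E\,\lambda_{\min}(W)\ge1-2\sqrt{\kappa p/n}$. Theorem 2.2 of [13] has the constant $4$ instead of $2$, and also provides a tail bound, which is not needed here.

### 5.2 Bounds in expectation

*Proof of (3) and (4).* The definition of $\widehat K_*$ gives $r\ge0$. By (1),

$$r=\big[H(S_{val},\widehat K_{CV})-H(S_{val},\widehat K_*)\big]+\tfrac12\langle\Delta,\widehat K_{CV}-\widehat K_*\rangle.$$

The bracket is non-positive by the definition of $\widehat K_{CV}$, which proves (3). The estimators are bounded by Lemma 1, so all the terms of (3) are integrable. Since $\Delta$ is centred and independent of $\widehat K_*$, we have $\mathbb E\langle\Delta,\widehat K_*\rangle=0$, and (4) follows. $\blacksquare$

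*Proof of (5).* The projection $\Pi_{\max}$ leaves $\widehat K_{CV}$ unchanged. By Cauchy–Schwarz and Lemma 1,

$$\langle\Delta,\widehat K_{CV}\rangle=\langle\Pi_{\max}\Delta,\widehat K_{CV}\rangle\le\frac p\lambda\,\|\Pi_{\max}\Delta\|_F.$$

The Gaussian fourth moment formula gives $\mathbb E[\Delta_{ij}^2]=(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)/n\le2\Sigma_\infty^2/n$. The projection keeps $p+2d_{\max}$ entries, chosen independently of $\Delta$. With (4), this yields

$$\boxed{\ e\le\frac p{2\lambda}\Big(\mathbb E\|\Pi_{\max}\Delta\|_F^2\Big)^{1/2}\le\frac p{2\lambda}\left(\frac{2\Sigma_\infty^2\,\big(p+2\,\mathbb E[d_{\max}]\big)}n\right)^{1/2},\ }$$

which is (5). $\blacksquare$

*Proof of (6).* Let $m:=\lambda_{\min}(W)$. Then $S_{val}\succeq m\Sigma$, that is, $\Delta\preceq(1-m)\Sigma$. By Lemma 1,

$$\langle\Delta,\widehat K_{CV}\rangle\le(1-m)\langle\Sigma,\widehat K_{CV}\rangle\le|1-m|\,\lambda_{\max}(\Sigma)\,\frac p\lambda.$$

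The entry $W_{11}$ is at least $m$, and it has mean $1$ and variance $2/n$. By Lemma 2,

$$\mathbb E|1-m|\le\mathbb E[W_{11}-m]+\mathbb E|1-W_{11}|\le2\sqrt{\frac{3p}n}+\sqrt{\frac2n}\le5\sqrt{\frac pn}.$$

Substituting these two inequalities into (4) gives

$$\boxed{\ e\le\frac52\,\frac{\lambda_{\max}(\Sigma)}\lambda\,p\,\sqrt{\frac pn}.\ }\qquad\blacksquare$$

### 5.3 Bounds in probability

*Proof of (7) and (8).* By (3), $r\le\max_{\mathcal G\in\mathcal M}|\langle\Delta,\widehat K_{\mathcal G}\rangle|$. For each $\mathcal G\in\mathcal M$,

$$\langle\Delta,\widehat K_{\mathcal G}\rangle=\langle I_p-W,\ \Sigma^{1/2}\widehat K_{\mathcal G}\Sigma^{1/2}\rangle=\langle\Pi_{\max}\Delta,\ \widehat K_{\mathcal G}\rangle.$$

Applying Cauchy–Schwarz to the last two expressions gives, for every realisation of the data,

$$\boxed{\ r\le\|W-I_p\|_F\max_{\mathcal G\in\mathcal M}\|\Sigma^{1/2}\widehat K_{\mathcal G}\Sigma^{1/2}\|_F,\qquad r\le\|\Pi_{\max}\Delta\|_F\max_{\mathcal G\in\mathcal M}\|\widehat K_{\mathcal G}\|_F.\ }$$

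The events on the right of (7) and (8) are therefore contained in $\{r\le\delta\}$. This proves both inequalities, with or without conditioning. $\blacksquare$
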